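# A Lower Bound for Posterior Sampling in Unknown Zero-sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that posterior sampling has worst-case Bayesian regret $\Omega(S\sqrt{HAT})$ in average-reward zero-sum stochastic games, whatever rule it uses to decide when to resample. Here $S$ counts the states, $A$ counts the joint actions, $H$ bounds the bias span, and $T\ge HS^2A$ is the horizon. The $\widetilde O(HS\sqrt{AT})$ guarantee of Jafarnia-Jahromi, Jain and Nayyar (2024) therefore cannot be improved in $S$ or in either player's number of actions. We also show that the remaining factor $\sqrt H$ can be removed, so the lower bound is tight up to a logarithm. The same construction shows that posterior sampling, which is minimax optimal in episodic MDPs, is not minimax optimal in episodic games. Up to logarithms, it loses a factor $\sqrt S$ even against an opponent who always plays the same action.

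## 1 INTRODUCTION

Posterior sampling is one of the simplest ways to explore in reinforcement learning (RL). The agent draws a model from its posterior, acts optimally for that model for a while, and then draws again. The early regret bounds for this method in Markov decision processes (MDPs) were linear in the number of states $S$ (Osband et al., 2013; Ouyang et al., 2017), whereas the minimax regret grows as $\sqrt S$. In episodic MDPs the gap has turned out to come from the analysis: Goo and Hong (2026) prove that posterior sampling attains the minimax rate for every prior.

Jafarnia-Jahromi et al. (2024) brought the method to average-reward zero-sum stochastic games (SGs), where the opponent may use any history-dependent strategy. Their algorithm, PSRL-ZSG, plays the maximin policy of the sampled game and has Bayesian regret $\widetilde O(HS\sqrt{AT})$. Here $A=A_1A_2$ is the product of the two players' numbers of actions. They compare this with the MDP lower bound of Jaksch et al. (2010), which has order $\sqrt{HSA_1T}$. This leaves a gap of $\sqrt{HSA_2}$.

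In this paper, we determine how much of that gap posterior sampling can close. **It can save the factor $\sqrt H$, but neither $\sqrt S$ nor $\sqrt{A_2}$.** We construct a prior and an opponent against which every posterior sampling algorithm has regret $\Omega(\min\{T,S\sqrt{HAT}\})$. The resampling times may depend in any way on the data and on earlier samples. We then prove a matching upper bound.

The lower bound comes from a feature that MDPs lack. A maximin policy guards against all the actions of the opponent, including those that are never played. The agent cannot try these actions itself. Its beliefs about them can therefore keep the sampled value functions far apart, even at states that are visited very often.

### Related Literature

SGs go back to Shapley (1953). Wei et al. (2017) gave regret bounds for average-reward SGs with an arbitrary opponent. For episodic games with $K$ rounds of $L$ steps, Tian et al. (2021) give an algorithm, Q-OL, with regret $\widetilde O(\sqrt{L^5SAK})$. Liu et al. (2026) obtain $\widetilde O(\sqrt K)$ regret without observing the opponent's actions.

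**Posterior Sampling.** In episodic MDPs, Osband and Van Roy (2017) give a $\sqrt S$ bound for Dirichlet priors. Goo and Hong (2026) prove $\widetilde O(\sqrt{L^3SAK}+L^2S^2A)$ for arbitrary correlated priors. The bound of Yueh et al. (2026) for episodic games is $\widetilde O(L^{3/2}S\sqrt{AK})$, which is still linear in $S$.

The closest negative result is due to O'Donoghue et al. (2021). They show that Thompson sampling in a matrix game can have linear regret against an opponent who *knows the game*. Such an opponent lies outside the model of Jafarnia-Jahromi et al. (2024). Our opponent sees only the public history.

**Sources of the Techniques.** The persistence of wrong beliefs about unplayed actions is the idea behind self-confirming equilibrium (Fudenberg and Levine, 1993). Hiding one good action among the leaves of a tree is standard (Jaksch et al., 2010; Domingues et al., 2021). Perturbing transition probabilities by nearly orthogonal sign vectors underlies the $S^2$ lower bound for reward-free exploration (Jin et al., 2020). Lemma 4.2 uses the soft covering argument from information theory (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). Our upper bound adds known variance and Hellinger arguments (Azar et al., 2017; Fruit et al., 2020; Wang et al., 2025) to the analyses of Ouyang et al. (2017) and Jafarnia-Jahromi et al. (2024).

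**Comparison with PSRL-ZSG (Jafarnia-Jahromi et al., 2024).** We use the same model and the same notion of regret.

- Their factor $S$ comes from $\ell_1$ confidence sets. We show that no other analysis and no other stopping rule can reduce it.
- They describe their bound as optimal in $A$, but an MDP lower bound accounts only for the agent's actions. We prove that posterior sampling pays for the full product $A_1A_2$.
- We reduce $H$ to $\sqrt H$. When $H\le S$ this holds for PSRL-ZSG itself. In general it suffices to change one constant in its stopping rule.

## 2 PRELIMINARIES

A game has $S$ states, $A_1$ actions for the agent and $A_2$ actions for the opponent. Its reward function $r$ is known and takes values in $[-1,0]$. At time $t$ the players see $s_t$ and simultaneously choose $a_t$ and $b_t$. The agent receives $r_t=r(s_t,a_t,b_t)$, and $s_{t+1}$ is drawn from the kernel $\theta(\cdot|s_t,a_t,b_t)$. Both players observe the history $h_t=(s_1,a_1,b_1,\dots,s_t)$. For a distribution $p$ and a function $f$, we write $pf=\sum_sp(s)f(s)$.

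**Assumption 2.1 (Finite Diameter).** There is a finite $D$ such that, against any stationary policy of the opponent, the agent can move from any state to any other in expected time at most $D$ using a stationary policy.

Let $\Omega_H$ be the set of kernels that satisfy Assumption 2.1 and for which the Bellman equation

$$
J(\theta)+v(s,\theta)=\operatorname{val}\big\{r(s,a,b)+\theta(\cdot|s,a,b)\,v(\cdot,\theta)\big\}_{a,b}\tag{1}
$$

has a solution with $0\le v\le H$. Here $\operatorname{val}$ is the value of a matrix game, and $J(\theta)\in[-1,0]$ is the maximin average reward. For each $\theta$ we fix such a solution. The *maximin policy* $\pi_\theta$ plays, at each state, a maximin strategy of the matrix in (1).

An *instance* consists of $r$, $s_1$ and a prior $\mu_1$ supported on $\Omega_H$. The true kernel $\theta_*$ is drawn from $\mu_1$ and is shown to neither player. The regret is

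$$
R_T=\sup_{\pi^2}\ \mathbb E\sum_{t=1}^T\big(J(\theta_*)-r_t\big),
$$

where $\pi^2$ ranges over the history-dependent randomized strategies of the opponent. The posterior satisfies

$$
\mu_{t+1}(d\theta)\propto\theta(s_{t+1}|s_t,a_t,b_t)\,\mu_t(d\theta).\tag{2}
$$

**Model-following Algorithms.** Such an algorithm divides time into episodes, which start at times $1=t_1<t_2<\cdots$. At time $t_k$ it selects a model $\theta_k$ in the support of $\mu_1$, and it plays $\pi_{\theta_k}$ at times $t_k,\dots,t_{k+1}-1$. The decision to start an episode at time $t$ and the choice of model may depend on $T$, $h_t$, the earlier models and private randomness. Let $K_T$ be the number of episodes started by time $T$.

**Posterior Sampling Algorithms.** These are the model-following algorithms that, having decided to start episode $k$, draw $\theta_k$ from $\mu_{t_k}$ with fresh randomness. The stopping rule is unrestricted.

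## 3 THE REGRET OF POSTERIOR SAMPLING IN STOCHASTIC GAMES

In this section, we state the lower bound and then show that it is attained. The lower bounds assume

$$
A_1\ge3,\qquad A_2\ge2,\qquad S\ge2^{14}\log_2A_2.\tag{3}
$$

We have not optimized the constants.

**Theorem 3.1.** *Assume (3) and $T\ge H\ge\log_2(SA_2)$. There is an instance on which every posterior sampling algorithm has*

$$
R_T\ge2^{-22}\min\{T,\ S\sqrt{HAT}\}.
$$

*On the same instance, every model-following algorithm has*

$$
R_T\ge2^{-22}\min\{T,\ S\sqrt{HAT}\}-\tfrac12H\,\mathbb E[K_T].
$$

*One deterministic opponent forces both bounds. When $A_2=2$, this opponent always plays the same action.*

For large $T$, the second bound covers every way of selecting models from the support that uses $O(SA\log T)$ episodes. An example is optimism over the support with the usual doubling rule.

For the upper bound we use Algorithm 1, which has an integer parameter $\lambda\ge1$. The case $\lambda=1$ is PSRL-ZSG. Let $N_t(\xi)$ be the number of visits to the triple $\xi=(s,a,b)$ before time $t$.

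> **Algorithm 1: PSRL-ZSG with increment $\lambda$**
>
> Set $t=1$ and $T_0=1$. For $k=1,2,\dots$:
> 1. Set $t_k=t$ and draw $\theta_k\sim\mu_t$.
> 2. While $t<t_k+T_{k-1}+\lambda$ and $N_t(\xi)\le2N_{t_k}(\xi)$ for all $\xi$: play $a_t\sim\pi_{\theta_k}(\cdot|s_t)$, update the posterior by (2), and increase $t$ by one.
> 3. Set $T_k=t-t_k$.

**Theorem 3.2.** *There is a universal constant $C$ such that, for $H\ge1$, $1\le\lambda\le\lceil H\rceil$ and every instance, Algorithm 1 has*

$$
R_T\le C\Big(S\sqrt{HAT}+H\sqrt{SAT/\lambda}\Big)\ln(2SAT).
$$

Since $R_T\le T$ always holds, the best worst-case regret of a posterior sampling algorithm is

$$
\widetilde\Theta\big(\min\{T,\ S\sqrt{HAT}\}\big)
$$

throughout the range of Theorem 3.1. This rate is attained with $\lambda=\lceil H\rceil$. When $H\le S$, it is also the worst-case regret of the unmodified PSRL-ZSG.

Our last result concerns the episodic setting, in which the game is played for $K$ rounds of $L$ steps from a fixed state. At the start of each round, posterior sampling draws a model and computes its maximin policy by backward induction (Yueh et al., 2026). The Bayesian regret is the expected difference between $K$ times the value of the $L$-step game and the total reward.

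**Theorem 3.3.** *Assume (3), $L\ge2\log_2(SA_2)$ and $K\ge1$. There are a prior over episodic games and a history-dependent opponent against which posterior sampling has Bayesian regret at least*

$$
2^{-20}L\min\{K,\ S\sqrt{AK}\}.
$$

*When $A_2=2$, this opponent always plays the same action.*

Take $A_2=2$, $L=\lceil2\log_2(2S)\rceil$ and $K\ge S^2A$. Then posterior sampling has regret $\Omega(S\sqrt{AK})$, while Q-OL has regret $\widetilde O(\sqrt{SAK})$ in every game. The optimality theorem of Goo and Hong (2026), which is the case $A_2=1$, thus fails once the opponent has a second action, even if that action is never used.

## 4 ANALYSIS

In this section, we prove the three theorems. The hard games contain about $SA$ triples $(s,a,b)$, which we call arms. One of them is a hidden target. The construction has four parts.

1. An action that the opponent never plays forces the maximin policy of each model to visit that model's target and to bet on about $S$ signs describing its transition law.
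2. Any model with the wrong target gets at least a quarter of these signs wrong, yet testing a single arm takes about $S/\epsilon^2$ observations.
3. Each model's policy reveals which action of the opponent belongs to its target, and the opponent plays that action.
4. The game has two identical lanes, and each model gives up in one of them. This makes it unprofitable to resample partway through.

### 4.1 Proof of Theorem 3.1

Let $d$ be the largest power of two with $16d\le S$. Define

$$
B=A_2-1,\qquad m=\lceil\log_2B\rceil,\qquad \ell=m+\log_2d+3,\qquad X=d(A_1-1)B,
$$

$$
g=\frac TH,\qquad\gamma=1-\frac1H,\qquad\epsilon=\min\Big\{\frac14,\ \frac1{128}\sqrt{\frac{Xd}g}\Big\},\qquad\eta=\frac\epsilon{1024}.
$$

By (3), $d\ge1024$ and $d>S/32\ge512\log_2A_2$. Also $\ell\le\log_2(SA_2)\le H$, so $\gamma^\ell\ge1/4$. Since $X\ge dA/3$,

$$
\epsilon\ge2^{-13}\min\{1,\ S\sqrt{A/g}\}.\tag{4}
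$$

For $u,u'\in\{\pm1\}^d$, write $\langle u,u'\rangle=\frac1d\sum_yu(y)u'(y)$. If $u$ is fixed and $u'$ is uniform, Hoeffding's inequality gives

$$
\mathbb P(\langle u,u'\rangle>1/2)\le e^{-d/8}.\tag{5}
$$

Since $Be^{-d/8}<1$, we can greedily choose $c_0,\dots,c_{B-1}\in\{\pm1\}^d$ with $\langle c_b,c_{b'}\rangle\le1/2$ for $b\ne b'$. For each sign vector $u$, define a distribution on $[d]\times\{\pm1\}$ by

$$
q_u(y,z)=\frac{1+\epsilon z\,u(y)}{2d}.
$$

**States and Actions.** The agent's actions are $0,\dots,A_1-1$. The opponent has *ordinary* actions $0,\dots,B-1$ and a *threat* $\bot$. There are four special states: a root $o$, $\mathsf{win}$, $\mathsf{lose}$ and $\mathsf{pit}$. There are also two *lanes*, numbered 1 and 2. Each lane contains:

- a chain of $m$ *signal states*, followed by a complete binary tree with leaves $j\in[d]$;
- $2d$ *data states* and $2d$ *code states*, each family indexed by $(y,z)\in[d]\times\{\pm1\}$.

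This uses $12d+2m+2\le S$ states, and the remaining states are padding. The reward is $0$ at $\mathsf{win}$, $-1$ at $\mathsf{pit}$, and $-1/2$ elsewhere.

An *arm* is a triple $x=(j,a,b)$ with $j\in[d]$, $a\ge1$ and $b$ ordinary. There are $X$ arms. A model is indexed by $\omega=(w,x,\mathbf u)$. Here $w$ is a lane, $x$ is an arm called the *target*, and $\mathbf u$ assigns a vector $u_{x'}\in\{\pm1\}^d$ to every arm $x'$.

**Ordinary Transitions.** We first define an auxiliary kernel $P_\omega$. When the opponent plays an ordinary action $b'$, the transitions are as follows.

- At $o$, action $i\in\{1,2\}$ leads to the first state of lane $i$.
- At a signal state, actions 1 and 2 both lead to the next state of the lane. At an internal node of the tree, they lead to the left and right child respectively.
- At leaf $j'$, action $a'\ge1$ leads with probability $1/2$ to a data state drawn from $q_{u_{(j',a',b')}}$. Otherwise it leads to the code state $(y,c_{b'}(y))$, with $y$ uniform. The lane does not change.
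- At a data or code state, action 1 leads to $\mathsf{win}$. Action 2 leads to $\mathsf{win}$ or $\mathsf{lose}$ with equal probabilities.
- The states $\mathsf{win}$ and $\mathsf{pit}$ are absorbing. In all remaining cases the next state is $\mathsf{lose}$.

These transitions depend on $\omega$ only through $\mathbf u$.

**Plans and Threats.** Let $\omega=(w,x,\mathbf u)$ with $x=(j,a,b)$. Its *plan* $\sigma_\omega$ is the deterministic policy that plays $w$ at the root and acts as follows in lane $w$.

- On the signal states, it spells the binary digits of $b$ using actions 1 and 2.
- In the tree, it follows the path to leaf $j$ and plays $a$ there.
- At data state $(y,z)$, it plays 1 if $z=u_x(y)$ and 2 otherwise.
- At code state $(y,z)$, it plays 1 if $z\ne c_b(y)$ and 2 otherwise.

At all other states, including the whole of the other lane, it plays 0. The threat punishes every departure from the plan:

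$$
P_\omega(\cdot|s,a',\bot)=\begin{cases}P_\omega(\cdot|s,a',b)&\text{if }a'=\sigma_\omega(s),\\ \delta_{\mathsf{pit}}&\text{otherwise.}\end{cases}
$$

**Restarts.** Let $\rho=(1-\eta)\delta_o+\eta\,\mathrm{Unif}$, where $\mathrm{Unif}$ is uniform on all states. The kernel of the game is

$$
\theta_\omega=\gamma P_\omega+(1-\gamma)\rho.
$$

Thus each transition is, independently with probability $1/H$, a *restart* to a state drawn from $\rho$. The initial state is $\mathsf{lose}$. The kernel determines $\mathbf u$ and $\sigma_\omega$, and hence $\omega$, so we identify models with their indices.

One calculation will be used repeatedly. Run $\sigma_\omega$ from the root in the kernel $P_{\omega'}$, whose vectors are $\mathbf u'$. Suppose the opponent uses ordinary actions and plays $b'$ at the leaf. After exactly $\ell$ transitions, the state is $\mathsf{win}$ or $\mathsf{lose}$.

Given that a data state is reached, the plan plays 1 there with probability $(1+\epsilon\langle u_x,u'_{(j,a,b')}\rangle)/2$. Given that a code state is reached, it plays 1 with probability $(1-\langle c_b,c_{b'}\rangle)/2$. The probability of winning is therefore

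$$
\frac34+\frac{\epsilon\langle u_x,u'_{(j,a,b')}\rangle-\langle c_b,c_{b'}\rangle}8.\tag{6}
$$

When $\omega'=\omega$ and $b'=b$, this equals $p_*:=(5+\epsilon)/8$.

Lemma 4.1 solves these games, and Lemma 4.2 supplies the prior. Lemma 4.3 shows that the agent often has the wrong target, and Lemma 4.4 shows what this costs.

**Lemma 4.1.** *Every $\theta_\omega$ belongs to $\Omega_H$. Outside $\mathsf{pit}$, its maximin policy is unique and equals $\sigma_\omega$. Its value does not depend on $\omega$, and*

$$
J(\theta_\omega)\ge-\tfrac12+\tfrac12\gamma^\ell p_*-\eta.
$$

*Proof.* Every transition probability is at least $\eta/(HS)$, so Assumption 2.1 holds. Let $U$ be the solution of

$$
U(s)=r(s)+\gamma P_\omega(\cdot|s,\sigma_\omega(s),b)\,U.
$$

Then $U(\mathsf{pit})=-H$, and $-H/2\le U\le0$ elsewhere. Fix $s\ne\mathsf{pit}$ and consider the matrix $Q(a',b')=r(s)+\gamma P_\omega(\cdot|s,a',b')U$.

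We claim that every entry in row $\sigma_\omega(s)$ is at least $U(s)$. This row is constant unless $s$ is leaf $j$ of lane $w$. At a data or code state of that lane, $U=-H/2+\gamma Hp/2$, where $p$ is the probability of winning from that state. At the leaf, the ordinary entries of the row are therefore an increasing affine function of (6), with $\omega'=\omega$. For $b'\ne b$, the expression (6) is at least $11/16-\epsilon/8$, which is at least $p_*$ because $\epsilon\le1/4$. The entries in columns $b$ and $\bot$ equal $U(s)$. This proves the claim.

In column $\bot$, every other row has the entry $r(s)-\gamma H<U(s)$. Hence $\operatorname{val}Q=U(s)$, and $\sigma_\omega(s)$ is the only maximin strategy.

It follows that $U$ is the fixed point of the $\gamma$-contraction $f\mapsto\operatorname{val}\{r+\gamma P_\omega f\}$. So $J=\rho U/H$ and $v=U+H$ solve (1), with $0\le v\le H$. Conversely, if $(J,v)$ solves (1), then $v+HJ-\rho v$ is a fixed point of this contraction. Thus $v$ is unique up to a constant, and the maximin policy does not depend on the choice of solution.

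Finally, $U(o)=-H/2+\gamma^\ell Hp_*/2$ and $\rho U\ge U(o)-\eta H$, which gives the bound on $J$. The multiset of values of $U$ is the same for all $\omega$. Indeed, the values along the planned path depend only on depth, and every plan plays 1 at exactly half of the data and code states in its lane. Hence $\rho U$ does not depend on $\omega$. ∎

For a distribution $\nu$ on $\{\pm1\}^d$, let $Q^n_\nu=\sum_u\nu(u)q_u^{\otimes n}$.

**Lemma 4.2.** *Let $n=\lfloor d/(128\epsilon^2)\rfloor$. There are distributions $\nu_0,\nu_1$ on $\{\pm1\}^d$ such that:*

1. *$\langle u,u'\rangle\le1/2$ for all $u\in\operatorname{supp}\nu_1$ and $u'\in\operatorname{supp}\nu_0$;*
2. *the total variation distance between $Q^n_{\nu_0}$ and $Q^n_{\nu_1}$ is at most $1/100$.*

*Proof.* Write $Q_u=q_u^{\otimes n}$. Let $\bar Q$ be the average of $Q_u$ over all $u$, and let $Q_0$ be uniform on $([d]\times\{\pm1\})^n$. Put $\kappa=e^{d/64}$ and $M=\lceil\kappa^4\rceil$.

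Draw $u$ uniformly and then $\zeta\sim Q_u$. We have $\mathbb E[Q_u(\zeta)/Q_0(\zeta)]=(1+\epsilon^2)^n\le e^{d/128}$. The marginal law of $\zeta$ is $\bar Q$, so $\mathbb E[Q_0(\zeta)/\bar Q(\zeta)]=1$. Applying Markov's inequality to each ratio gives

$$
\beta:=\mathbb P\big(Q_u(\zeta)>\kappa^2\bar Q(\zeta)\big)\le\frac{e^{d/128}+1}\kappa\le2e^{-d/128}.
$$

Split $Q_u=Q'_u+Q''_u$, where $Q'_u=Q_u\mathbf 1\{Q_u\le\kappa^2\bar Q\}$. Draw $u^1,\dots,u^M$ independently and uniformly. For each $\zeta$, the standard deviation of $\frac1M\sum_iQ'_{u^i}(\zeta)$ is at most $\kappa^2\bar Q(\zeta)/\sqrt M$. We need the sharper bound that follows from

$$
\mathbb E[Q'_u(\zeta)^2]\le\kappa^2\bar Q(\zeta)\,\mathbb E[Q_u(\zeta)]=\kappa^2\bar Q(\zeta)^2,
$$

namely $\kappa\bar Q(\zeta)/\sqrt M$. The expected total mass of $Q''_u$ is $\beta$. Summing over $\zeta$, we get

$$
\mathbb E\,\Big\|\frac1M\sum_iQ_{u^i}-\bar Q\Big\|_1\le\frac\kappa{\sqrt M}+2\beta.
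$$

Fix vectors $u^1,\dots,u^M$ for which the norm is at most this bound, and let $\nu_1$ be their empirical distribution. Then $\mathrm{TV}(Q^n_{\nu_1},\bar Q)\le3e^{-d/128}$.

Let $\nu_0$ be uniform on the vectors $u'$ that satisfy $\langle u^i,u'\rangle\le1/2$ for all $i$. By (5), the fraction of excluded vectors is at most $Me^{-d/8}\le2e^{-d/16}$. This fraction also bounds $\mathrm{TV}(Q^n_{\nu_0},\bar Q)$. The two distances sum to at most $5e^{-d/128}\le5e^{-8}<1/100$. ∎

**The Prior and the Opponent.** Draw the lane $w_*$ and the target $x_*$ independently and uniformly. Given these, draw $u_{x_*}$ from $\nu_1$ and every other $u_x$ from $\nu_0$, all independently. This defines $\mu_1$.

The opponent plays 0 everywhere except at leaves. At a leaf, it plays the ordinary action whose digits the agent spelled on its latest visits to the signal states of that lane. If there is no such action, it plays 0. It never plays $\bot$, and when $A_2=2$ it always plays 0.

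Say that a *pass* starts at time $t\le T$ if $s_t=o$. Let $x_t$ be the target of the model used at time $t$, and let $N_*$ count the passes that start with $x_t=x_*$. Let $G$ be the number of restarts among the first $T-1$ transitions. This variable is binomial and $g\ge1$, so

$$
\mathbb E[G]\le g,\qquad\mathbb E[G^2]\le2g^2.\tag{7}
$$

There are at most $G$ passes, and at most $G$ visits to leaves, by time $T$.

**Lemma 4.3.** *Every model-following algorithm has $\mathbb E[N_*]\le g/2$.*

*Proof.* Give each arm $x$ a tape of independent draws from $q_{u_x}$. Whenever that arm leads to a data state, in either lane, read the next entry of its tape. The opponent never plays $\bot$. Therefore the whole run, including the selected models, is a function of the tapes and of other randomness that is independent of the tapes and of $\theta_*$.

Construct a *null run* by replacing the tape of $x_*$ with one whose vector is drawn from $\nu_0$, keeping everything else the same. The algorithm is still well defined, because all the $q_u$ have full support. By Lemma 4.2, the two tapes of $x_*$ can be coupled so that their first $n$ entries agree with probability at least $99/100$.

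In the null run, the tapes are i.i.d. whatever the value of $x_*$. That run is therefore independent of $x_*$. Its expected number of passes with target $x_*$ is at most $g/X$, and so is its expected number of reads from the tape of $x_*$. It reads more than $n$ entries of that tape with probability at most

$$
\frac g{X(n+1)}\le\frac{128\epsilon^2g}{Xd}\le\frac1{128}.
$$

The two runs thus coincide through time $T$, except on an event $F$ of probability at most $1/50$. By Cauchy–Schwarz and (7),

$$
\mathbb E[N_*]\le\frac gX+\mathbb E[G\mathbf 1_F]\le\frac gX+\frac g5\le\frac g2.\qquad∎
$$

Extend the run beyond time $T$ with no new episodes. A pass that starts at time $t$ is *successful* if the next $\ell$ transitions contain no restart and $s_{t+\ell}=\mathsf{win}$. Let $Y$ be the number of successful passes.

**Lemma 4.4.** *Every posterior sampling algorithm has*

$$
\mathbb E[Y]\le\gamma^\ell g\,(p_*-\epsilon/32).
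$$

*For a model-following algorithm, the same bound holds with $\mathbb E[K_T]$ added to the right side.*

*Proof.* Consider a pass that starts at time $t$. Condition on $\theta_*$ and on the run up to and including the choice of model at time $t$. Condition also on the absence of restarts in the next $\ell$ transitions, which is an independent event of probability $\gamma^\ell$.

First consider a *frozen* agent, which keeps its model throughout the pass. The opponent reads the signal and plays the action $b$ that belongs to $x_t$. By (6), the frozen agent wins with probability $(5+\epsilon\langle u,u'\rangle)/8$. Here $u$ is the model's vector at $x_t$, and $u'$ is the true vector at $x_t$. We always have $u\in\operatorname{supp}\nu_1$. If $x_t\ne x_*$, then $u'\in\operatorname{supp}\nu_0$. By Lemma 4.2, the probability of winning is at most

$$
p_*-\frac\epsilon{16}\mathbf 1\{x_t\ne x_*\}.\tag{8}
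$$

Now couple the algorithm with the frozen agent until the first time $\tau\in\{t+1,\dots,t+\ell-1\}$ at which the algorithm starts an episode. If there is no such time, their outcomes agree. Otherwise $s_\tau$ lies in a lane and was reached by following the old plan. From there the frozen agent wins with conditional probability at least $1/2$, since it ends by playing 1 or 2 at a data or code state.

The likelihood in (2) involves only ordinary actions, so it does not depend on the lane. The lane of a fresh posterior sample is therefore uniform. With probability $1/2$, the new plan plays 0 at $s_\tau$ and moves to $\mathsf{lose}$. A posterior sampling algorithm thus wins from $s_\tau$ with conditional probability at most $1/2$, and (8) bounds its probability of winning as well.

Summing over passes and using Lemma 4.3, we obtain

$$
\mathbb E[Y]\le\gamma^\ell\Big(\big(p_*-\tfrac\epsilon{16}\big)g+\tfrac\epsilon{16}\mathbb E[N_*]\Big)\le\gamma^\ell g\,\big(p_*-\tfrac\epsilon{32}\big).
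$$

For a general model-following algorithm, success can differ from that of the frozen agent only in a restart-free pass during which an episode starts. Such passes are disjoint in time, so there are at most $K_T$ of them. ∎

It remains to combine the lemmas. Let $W$ be the number of times $t\le T$ with $s_t=\mathsf{win}$. A stay at $\mathsf{win}$ lasts until the next restart, so its expected length is $H$. Every stay that begins by time $T$ follows either a successful pass or a restart to a state other than $o$. The expected number of restarts of the second kind is at most $\eta g$. Hence $\mathbb E[W]\le H\,\mathbb E[Y]+\eta T$.

The total reward is at most $-T/2+W/2$. For a posterior sampling algorithm, Lemmas 4.1 and 4.4 now give

$$
R_T\ge\tfrac12\gamma^\ell p_*T-\eta T-\tfrac12\mathbb E[W]\ge\frac{\gamma^\ell\epsilon T}{64}-\frac32\eta T\ge\frac{\epsilon T}{512}.
$$

For a model-following algorithm, the bound is smaller by $H\,\mathbb E[K_T]/2$. Substituting (4) proves Theorem 3.1. ∎

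**Remark 4.5.** All models in the support have the same value. Theorem 3.1 therefore also covers algorithms that reweight the posterior by a positive function of $J(\theta)$, in the spirit of Zhang (2022). It likewise covers algorithms that draw several samples and keep one of largest value, with ties broken uniformly.

### 4.2 Proof of Theorem 3.2

Fix an opponent and let $\iota=\ln(2SAT)$. Let $k(t)$ be the episode containing time $t$, and truncate the last episode at time $T$. Write $\xi_t=(s_t,a_t,b_t)$ and $v_t=v(\cdot,\theta_{k(t)})$. The regret against this opponent is

$$
\mathbb E\sum_{t=1}^T\big(J(\theta_*)-J(\theta_{k(t)})\big)+\mathbb E\sum_{t=1}^T\big(J(\theta_{k(t)})-r_t\big).\tag{9}
$$

Define $\mathsf D(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$, and set

$$
\mathsf D_t=\mathsf D\big(\theta_{k(t)}(\cdot|\xi_t),\theta_*(\cdot|\xi_t)\big),\qquad Z=\mathbb E\sum_{t=1}^T\mathsf D_t.
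$$

In Algorithm 1, each $t_k$ is a stopping time of the history. So $\theta_k$ and $\theta_*$ have the same law given $h_{t_k}$ (Ouyang et al., 2017). Lemma 4.6 uses this to bound the first term of (9). Lemma 4.7 bounds the second term using $Z$, and Lemma 4.8 bounds $Z$.

**Lemma 4.6.** *Let $M_T=1+SA\log_2T$ and $\bar K=M_T+\sqrt{2M_TT/\lambda}$. Then $K_T\le\bar K$, and the first term of (9) is at most $\lambda\bar K$.*

*Proof.* Call an episode $k<K_T$ *interrupted* if $T_k<T_{k-1}+\lambda$. In that case $N_{t_{k+1}}(\xi)\ge2N_{t_k}(\xi)+1$ for some $\xi$. This can happen at most $\log_2T$ times for each $\xi$.

Cutting after every interrupted episode splits the episodes into at most $M_T$ blocks. In a block of $n$ episodes, the $i$th has length at least $i\lambda$ for $i<n$. The block therefore lasts at least $\lambda(n-1)^2/2$ steps. Cauchy–Schwarz gives $K_T\le\bar K$.

Next, $J\le0$ and $T_k\le T_{k-1}+\lambda$. The quantity $\mathbf 1\{t_k\le T\}(T_{k-1}+\lambda)$ is determined by $h_{t_k}$. Therefore

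$$
\mathbb E\sum_{k\le K_T}T_kJ(\theta_k)\ge\mathbb E\sum_{k\le K_T}(T_{k-1}+\lambda)J(\theta_*)\ge(T+\lambda\bar K)\,\mathbb E[J(\theta_*)],
$$

where we used $\sum_{k\le K_T}T_{k-1}=t_{K_T}\le T$. The claim follows from $J\ge-1$. ∎

**Lemma 4.7.** *The second term of (9) is at most $3H\bar K+6\sqrt{HTZ}+12HZ$.*

*Proof.* Define

$$
e_t=\big(\theta_{k(t)}(\cdot|\xi_t)-\theta_*(\cdot|\xi_t)\big)v_t,\qquad\Delta_t=v_t(s_{t+1})-v_t(s_t),
$$

and let $E=\mathbb E\sum_t|e_t|$ and $V=\mathbb E\sum_t\Delta_t^2$. Write $\mathbb E_t$ for expectation given $\theta_*$, $h_t$ and $\theta_1,\dots,\theta_{k(t)}$. The agent's strategy guarantees the value in (1) against every mixed action of the opponent, so

$$
J(\theta_{k(t)})\le\mathbb E_t[r_t+\Delta_t+e_t].\tag{10}
$$

The $\Delta_t$ telescope within each episode. Hence the second term of (9) is at most $H\bar K+E$.

Inequality (10) also gives $-\mathbb E_t[\Delta_t]\le1+\mathbb E_t|e_t|$. Summing the identity

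$$
\Delta_t^2=v_t(s_{t+1})^2-v_t(s_t)^2-2v_t(s_t)\Delta_t
$$

and using $0\le v_t\le H$, we obtain

$$
V\le H^2\bar K+2H(T+E).\tag{11}
$$

For distributions $p$ and $q$, we have $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. So if $|f|\le H$, then

$$
|(p-q)f|\le2\sqrt{q(f^2)\,\mathsf D(p,q)}+H\,\mathsf D(p,q).
$$

Apply this with $q=\theta_*(\cdot|\xi_t)$, $p=\theta_{k(t)}(\cdot|\xi_t)$ and $f=v_t-v_t(s_t)$. Cauchy–Schwarz gives $E\le2\sqrt{VZ}+HZ$. By (11),

$$
E\le2H\sqrt{\bar KZ}+3\sqrt{HTZ}+2\sqrt{2HEZ}+HZ.
$$

The first term is at most $H\bar K+HZ$, and the third is at most $E/2+4HZ$. Rearranging gives $E\le2H\bar K+6\sqrt{HTZ}+12HZ$. ∎

**Lemma 4.8.** *$Z\le130\,S^2A\iota^2$.*

*Proof.* Let $\hat q$ be the empirical law of $n$ independent draws from a distribution $q$ on $S$ points. Then

$$
\mathbb P\big(\mathrm{KL}(\hat q\|q)>z\big)\le(n+1)^Se^{-nz}
$$

(Cover and Thomas, 2006, Theorem 11.2.1). We also have $\mathsf D\le\min\{2,\mathrm{KL}\}$.

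Let $\hat\theta_k$ be the empirical kernel at time $t_k$. Let $\mathcal C_k$ be the set of kernels $\theta$ such that

$$
N_{t_k}(\xi)\,\mathsf D\big(\hat\theta_k(\cdot|\xi),\theta(\cdot|\xi)\big)\le5S\iota\quad\text{for every visited }\xi.
$$

A union bound over $\xi$ and $n\le T$ gives $\mathbb P(t_k\le T,\ \theta_*\notin\mathcal C_k)\le T^{-3}$. The same bound holds for $\theta_k$, because $\mathcal C_k$ is determined by $h_{t_k}$. The union of these events over $k\le T$ has probability at most $2T^{-2}$, so it contributes at most 4 to $Z$.

Outside this union, the triangle inequality for $\sqrt{\mathsf D}$ and the doubling rule give

$$
\mathsf D_t\le\frac{20S\iota}{\max\{1,N_{t_{k(t)}}(\xi_t)\}}\le\frac{40S\iota}{\max\{1,N_t(\xi_t)\}}.
$$

The sum over $t$ is at most $40S\iota\cdot SA(2+\ln T)\le120S^2A\iota^2$. Since $4\le10\iota^2$, the lemma follows. ∎

Since $\lambda\le2H$, the three lemmas give

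$$
R_T=O\Big(\iota S\sqrt{HAT}+\iota H\sqrt{SAT/\lambda}+HS^2A\iota^2\Big).
$$

If $T\ge HS^2A\iota^2$, the last term is at most the first. Otherwise $R_T\le T\le\iota S\sqrt{HAT}$. This proves Theorem 3.2. ∎

### 4.3 Proof of Theorem 3.3

Use the construction, prior and opponent of Section 4.1 with $g=K$. Take the kernels $P_\omega$ in place of $\theta_\omega$, and start every round at $o$. Note that $L\ge2\ell$.

Let $U_0=0$ and $U_h(s)=r(s)+P_\omega(\cdot|s,\sigma_\omega(s),b)U_{h-1}$. Then $U_h(\mathsf{pit})=-h$, and $U_h\ge-h/2$ elsewhere. At a data or code state from which the plan wins with probability $p$, we have $U_h=-h/2+(h-1)p/2$ for $h\ge1$. This is nondecreasing in $p$.

The row and column comparisons in Lemma 4.1 therefore apply at every stage. By induction, $U_h$ is the value with $h$ steps left. For $h\ge2$ and $s\ne\mathsf{pit}$, the unique maximin action is $\sigma_\omega(s)$.

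Each round is thus one pass by a frozen agent, and its probability of winning is bounded by (8). The proof of Lemma 4.3 applies with $G=K$. In expectation, at least $K/2$ rounds therefore have the wrong target.

The reward of a round is $-L/2$, plus $(L-\ell)/2$ if it is won. The value of the game is $-L/2+(L-\ell)p_*/2$. The regret is therefore at least

$$
\frac{L-\ell}2\cdot\frac\epsilon{16}\cdot\frac K2\ge\frac{L\epsilon K}{128}.
$$

Substituting (4) completes the proof. ∎

## 5 CONCLUSIONS

We showed that the best worst-case Bayesian regret of posterior sampling in average-reward zero-sum SGs is $\widetilde\Theta(\min\{T,S\sqrt{HAT}\})$, in the parameter range of Theorem 3.1. Up to logarithms, the bound of Jafarnia-Jahromi et al. (2024) can be improved by $\sqrt H$ and by no more, however the resampling times are chosen. In episodic problems, one unused action of the opponent is enough to destroy the minimax optimality that posterior sampling has in MDPs.

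Our lower bounds concern algorithms that follow models from the support of the prior. They are not lower bounds for all learning algorithms. The hard prior depends on the horizon and correlates different rows of the kernel, and the diameter of its games is much larger than $H$. It remains open whether the factor $S$ is needed for priors with independent rows, such as Dirichlet priors, or when both players use posterior sampling.
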